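# Poisson Approximation for Restricted Isometries: A Sharp Sparsity Threshold for Bounded Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Stojanovic used Poisson approximation of U-statistics to study union bounds for restricted isometries of matrices with bounded entries. Their theorem needs the isometry constant to grow linearly in the sparsity $k$, and they conjectured a version in which it is fixed. We determine when such a version holds, for Bernoulli matrices and a class of other bounded ensembles, with $m\sim t\,k\log(n/k)$ measurements. There is a sharp threshold at $k=K\log n/\log\log n$, with $K$ explicit. Below it, the Poisson approximation has vanishing relative error, small union bounds are asymptotically exact, and the restricted isometry constant has Gumbel fluctuations of size $1/m$. Above it, the approximation fails, and we find the order of the logarithm of the factor lost by the union bound.

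## I. Introduction

Worst-case guarantees in compressed sensing (CS) require every $k$-column submatrix of an $m\times n$ matrix to be nearly an isometry. For random matrices this is usually proved by a union bound. Blanchard, Cartis and Tanner [2] asked how sharp such bounds are, and Bah and Tanner [3] improved them for Gaussian matrices by grouping overlapping subsets.

Lim and Stojanovic [1] approached the question by Poisson approximation. Their Theorem 1 makes the approximation error exponentially small for bounded entries and $m$ of order $k(1+\log(n/k))$, at a level $a$ proportional to $k$. Recovery guarantees need a fixed level, which they left as a conjecture.

Later work studies the same maxima as extreme eigenvalues of principal minors. Cai, Jiang and Li [4] located them for Gaussian entries, slowly growing $k$ and $m\gg\log^2 n$. Dong, Jiang, Pham and Yao [5] found the first-order limit for sub-Gaussian entries, fixed $k$ and $m\asymp\log n$, and list the limiting distribution as open. Limit laws are known for fixed-size minors of the Gaussian orthogonal ensemble, by Feng, Tian, Wei and Yao [6], and for $k=2$, by Jiang and Qi [7]. None of these gives a distributional approximation for bounded entries and growing $k$.

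**Contributions:** We prove the Poisson approximation at a fixed level, with vanishing *relative* error, for $k$ below an explicit threshold. We prove that it fails above the same threshold (Theorem 1). We then measure the loss in the union bound for all larger $k=o(n)$ (Theorem 2). For Bernoulli matrices the results apply to every fixed value of the restricted isometry constant.

Several ideas are borrowed. Tilting by a spherical integral is due to Guionnet and Husson [8]. Truncation before applying Stein's method, and the role of the shape of the extreme eigenvector, appear in [6]. Our local estimates adapt the chain argument for the Littlewood–Offord problem [9], [10]. The scale $\log n/\log\log n$ also occurs, as a sufficient condition, in the study of large-average Gaussian submatrices [11].

**Organization:** Section II gives the setting and Section III the theorems. Section IV describes one violating submatrix. Section V treats overlapping submatrices and proves the theorems. Section VI concludes. Technical proofs are in the Appendix.

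**Notation:** $|x|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $x_T$ the restriction of $x$ to $T$. We write $dx$ for the uniform probability on the unit sphere and $g$ for a standard normal variable. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## II. Preliminaries

### A. Restricted isometries and U-statistics

Let $A=G/\sqrt m$, where the entries of $G$ are IID copies of a bounded symmetric variable $\xi$ with
$$\mathbb E\xi^2=1,\qquad \kappa:=3-\mathbb E\xi^4>0 .$$
Throughout,
$$k\to\infty,\qquad n/k\to\infty,\qquad \frac{m}{k\log(n/k)}\to t\in(0,\infty).$$
The restricted isometry constant is $\delta_k=\max_{|S|=k}\|A_S^TA_S-\mathrm{Id}\|$.

Fix $a>0$ with $a\ne1$, and levels $a_n\to a$. Put $\varsigma=\operatorname{sign}(a-1)$. Let $\zeta_S=\sigma^2_{\max}(A_S)$ if $a>1$, and $\zeta_S=\sigma^2_{\min}(A_S)$ if $a<1$. The *overshoot* of $S$ is
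$$Y_S=\varsigma m(\zeta_S-a_n),$$
and $S$ is *violating* if $Y_S>0$. Let $W$ count the violating $k$-sets, so that $W/\binom nk$ is the U-statistic of [1]. Write
$$p=\Pr\{Y_S>0\},\qquad \lambda=\binom nk p,\qquad P=\Pr\{W>0\}.$$
The union bound is $P\le\lambda$. The Poisson approximation is $P\approx1-e^{-\lambda}$.

### B. Admissible levels

Put $I(a)=(a-1-\log a)/2$. Let $\sigma_\xi^2$ be the least constant with $\mathbb Ee^{\tau\xi}\le e^{\sigma_\xi^2\tau^2/2}$ for all $\tau$. Let $\boldsymbol\xi$ be a vector of IID copies of $\xi$.

**Definition 1.** The level $a$ is *admissible* if $2I'(a)\sigma_\xi^2<1$ and, for some $c>0$,
$$\mathbb Ee^{\beta\langle x,\boldsymbol\xi\rangle^2}\le(1-2\beta)^{-1/2}e^{-c\|x\|_4^4}\tag{1}$$
for all $\beta$ near $I'(a)$ and all unit vectors $x$ of any dimension.

**Proposition 1.** *Every $a\neq1$ close enough to $1$ is admissible. If $\sigma_\xi=1$, every $a>1$ is admissible.*

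The proof is in Appendix A. Bernoulli entries have $\sigma_\xi=1$ and $\kappa=2$. Uniform entries have $\sigma_\xi=1$ and $\kappa=6/5$.

### C. Two standard tools

**Theorem A** ([12], Lemma 1.1.1). *For $\lambda>0$ and $B\subset\mathbb Z_{\ge0}$ there is a function $f$ with $|f|\le1$ and $\lambda f(j+1)-jf(j)=\mathbb 1_B(j)-\mathrm{Po}_\lambda(B)$, where $\mathrm{Po}_\lambda$ is the Poisson law.*

**Theorem B** ([13], Theorem 5.39 and Remark 5.40). *Take $m$ IID vectors in $\mathbb R^k$ with bounded sub-Gaussian norm and second-moment matrix $\Sigma$. If $z\ge0$ and $k+z\le m$, their empirical second-moment matrix is within $C\sqrt{(k+z)/m}$ of $\Sigma$ in operator norm, with probability at least $1-2e^{-z}$.*

## III. Poisson Approximation Theorems: Behavior at a Fixed Level

We will see that $\lambda=\exp\{m(1/t-I(a))+o(m)\}$, so the relevant levels satisfy $tI(a)\ge1$. For these, define
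$$w_*=\frac{2a}{t(a-1)^2},\qquad K=\frac{\kappa t}{8}(a-1)^2(1-w_*)^2,\qquad \alpha_n=\frac{K\log(n/k)}{k\log k}.$$
The inequality $a\log a>a-1$ gives $2aI(a)<(a-1)^2$, so $w_*<1$. Note that $\alpha_n\to1$ exactly when $k\sim K\log n/\log\log n$.

**Theorem 1.** *Let $a$ be admissible, with $tI(a)\ge1$.*

*i) If $\liminf\alpha_n>1$ and $\lambda=O(1)$, then*
$$d_{\rm TV}(W,\mathrm{Po}_\lambda)=o(\lambda),\qquad\text{and hence}\qquad P=(1+o(1))(1-e^{-\lambda}).$$

*ii) If $\limsup\alpha_n<1$, then $P\le\lambda\exp(-k^{1-\alpha_n-o(1)})$.*

**Theorem 2.** *Let $a$ be admissible, with $tI(a)>1$. If $\limsup\alpha_n<1$, then*
$$\log(\lambda/P)=k^{1-\alpha_n+o(1)}.$$
*If $\liminf k/\log n>0$, then $ck\le\log(\lambda/P)\le Ck$ for large $n$.*

For $a>1$, both theorems also hold for the two-sided condition $\|A_S^TA_S-\mathrm{Id}\|>a_n-1$. In that case $P=\Pr\{\delta_k>a_n-1\}$.

**Corollary 1.** *Let $a>1$ solve $tI(a)=1$ and be admissible. Let $\lambda(b)$ be the union bound at level $b$, and put*
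$$\mathrm{err}_n=\sup_{b>1}\big|\Pr\{1+\delta_k\le b\}-e^{-\lambda(b)}\big|.$$
*If $\liminf\alpha_n>1$, then $\mathrm{err}_n\to0$, and for some $b_n\to a$,*
$$\Pr\{mI'(a)(1+\delta_k-b_n)\le y\}\to\exp(-e^{-y})\qquad(y\in\mathbb R).$$
*If $\limsup\alpha_n<1$, then $\mathrm{err}_n\to1$.*

For Bernoulli matrices the constant in Corollary 1 is
$$K=\frac{(a\log a-a+1)^2}{2(a-1)^2(a-1-\log a)},$$
which is about $0.248$ when $a-1=\sqrt2-1$.

Relative error is the measure that matters here. If $tI(a)>1$, both $P$ and $\lambda$ are exponentially small, and so is the absolute error. The Stein–Chen bound $\epsilon_n(a)$ of [1] is at most $2\binom nk^2p$, so it too is exponentially small once $tI(a)>2$. That weak form of the conjecture therefore holds throughout our range of $k$, but it does not imply that the union bound is tight.

The threshold has a simple explanation. In a violating submatrix, the extreme eigenvector $x$ has weights $kx_j^2$ near $1$. A column of weight below $w_*$ can be exchanged profitably for an outside column. There are about $k^{1-\alpha_n}$ such columns, and violations come in clusters once they appear.

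## IV. Probability Estimates for One Submatrix

In this section $G$ is $m\times k$, and we drop the subscript $S$. Let $\hat x$ be a unit eigenvector of $A^TA$ for $\zeta$, defined up to sign. Let $\mu_2,\dots,\mu_k$ be the other eigenvalues. Put
$$\ell=\frac mk\sim t\log\frac nk,\qquad \gamma=\frac{\kappa(a-1)^2}{8}\cdot\frac\ell k,\qquad \omega=1+\frac k\ell .$$
Then
$$\gamma(1-w_*)^2\sim\alpha_n\log k,\qquad \omega=o(k),\qquad \log m=o(k+\gamma).\tag{2}$$

Passing to subsequences, we assume that $\gamma\to\infty$ (equivalently $k=o(\ell)$) or that $\gamma=O(1)$. The symbol $\mathcal E$ denotes a quantity of either sign that is $o(\gamma)$ in the first case and $o(k)$ in the second.

### A. The tilted measure

Let $\Psi(x)=\log\mathbb Ee^{\beta\langle x,\boldsymbol\xi\rangle^2}$, $M(x)=\partial_\beta\Psi(x)$ and $a_\beta=1/(1-2\beta)$. Appendix A shows that, for unit $x$ and $\beta$ near $I'(a)$,
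$$\begin{aligned}\Psi(x)&=\tfrac12\log a_\beta-\|x\|_4^4\left(\tfrac\kappa8(a_\beta-1)^2+O(\|x\|_\infty^2)\right),\\ M(x)&=a_\beta+\|x\|_4^4\left(c_\beta+O(\|x\|_\infty^2)\right),\end{aligned}\tag{3}$$
with $c_\beta$ bounded. Choose $\beta$ so that $M=a_n$ at the vector $k^{-1/2}(1,\dots,1)$. Then $a_\beta=a_n+O(1/k)$ and $\beta\to I'(a)$.

Under $Q_x$, let the rows of $G$ be IID with density $e^{\beta\langle x,\boldsymbol\xi\rangle^2-\Psi(x)}$ relative to their original law. Define
$$\mathcal N=\int e^{m\Psi(x)}dx,\qquad \nu(dx)=\mathcal N^{-1}e^{m\Psi(x)}dx,\qquad Q=\int Q_x\,\nu(dx).$$
Then
$$\frac{dQ}{d\Pr}=\mathcal N^{-1}\int e^{\beta|Gx|^2}dx.\tag{4}$$

The *weights* of $x$ are $w_j=kx_j^2$. The typical vectors form the set
$$\mathcal X=\begin{cases}\{x:\sum_j(w_j-1)^2\le\varepsilon_nk\}&\text{if }\gamma\to\infty,\\ \{x:\|x\|_4^4\le K_1\omega/k\}&\text{if }\gamma=O(1),\end{cases}$$
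where $\varepsilon_n\to0$ slowly and $\varepsilon_n\min(k,\gamma)\to\infty$. On $\mathcal X$ we have $\|x\|_4^4=O(\omega/k)=o(1)$, and (3) gives
$$m|M(x)-a_n|=o(\ell)+O(k).\tag{5}$$

Put $\varrho^2=K_2(\ell^{-1}+k^{-3/2})$. Call $G$ *regular* if
$$|\zeta-a_n|+\max_i|\mu_i-1|\le K_2\sqrt{\omega/k},\qquad\Big|\sum_i(\mu_i-1)\Big|\le K_2\omega,\tag{6}$$
and, for all unit $y$ and all $B\ge1$,
$$\frac1m\sum_i(Gy)_i^2\,\mathbb 1\{|(Gy)_i|>B\}\le K_2\big(B^{-2}+(\omega/k)^{1/4}\big).\tag{7}$$
A regular matrix has $A^TA=\mathrm{Id}+(a-1)\hat x\hat x^T+o(1)$ in operator norm.

**Lemma 1.** *For each $K_0$, one can choose $K_1,K_2,\varepsilon_n$ so that $\nu(\mathcal X^c)\le e^{-K_0(k+\gamma)}$ and the following holds. For every $x\in\mathcal X$, with $Q_x$-probability at least $1-e^{-K_0(k+\gamma)}$,*
$$G\text{ is regular},\qquad|\hat x-x|\le\varrho,\qquad\big|\zeta-|Ax|^2\big|\le C\varrho^2 .\tag{8}$$

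The proof is in Appendix B. We fix a sufficiently large $K_0$.

### B. The eigenvector of a violating submatrix

For a subset $\mathcal B=-\mathcal B$ of the sphere, let $\mathcal B^+$ be the set of unit vectors within distance $\varrho$ of a point of $\mathcal B$. Put
$$\mathcal K=\frac{\Gamma(k/2)}{\sqrt\pi\,(m\beta(a_n-1))^{(k-1)/2}}=\ell^{-(k-1)/2}e^{O(k)},\qquad p_0=\frac{\mathcal Ne^{-\beta ma_n}}{\mathcal K\sqrt m}.$$

**Proposition 2.** *We have $p=p_0e^{\mathcal E}=e^{-mI(a)+o(m)}$. Conditionally on $Y>0$:*

*a) $\Pr\{G\text{ is not regular}\}\le e^{-k}$, and $\Pr\{\hat x\in\mathcal B\}\le e^{\mathcal E}\nu(\mathcal B^+\cap\mathcal X)+e^{-k}$.*

*b) $\Pr\{G\text{ is regular},\ \hat x\in\mathcal B^+\}\ge e^{\mathcal E}\nu(\mathcal B\cap\mathcal X)$.*

*c) If $\gamma\to\infty$, then $\Pr\{Y>y\}\to e^{-|I'(a)|y}$ for every $y\ge0$.*

*Proof.* **Step 1: the density.** Let $G$ be violating. The cap $|y-\hat x|\le\ell^{-1/2}$ has measure at least $\mathcal Ke^{-Ck}$. The average of $|Ay|^2$ over it is $(1-\theta)\zeta+\theta\bar\mu$, where $0\le\theta\le1/\ell$ and $\bar\mu$ is the mean of the $\mu_i$. Bounded entries give $0\le\bar\mu\le C$. Jensen's inequality therefore yields
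$$1\le\mathcal K^{-1}e^{Ck}\int_{|y-\hat x|\le\varrho}e^{\beta(|Gy|^2-ma_n)}dy,\tag{9}$$
with $C$ independent of $K_0$. By (4) and Lemma 1,
$$\Pr\{Y>0,\ G\text{ not regular}\}\le p_0e^{-2(k+\gamma)}.\tag{10}$$

Now let $G$ be regular, and write the integral (4) in an eigenbasis. The coordinates $y'=(y_2,\dots,y_k)$ have density $\Gamma(k/2)\pi^{-k/2}(1-|y'|^2)^{-1/2}$. The integrand is
$$e^{\beta m\zeta}\exp\Big(-\beta m\sum_i(\zeta-\mu_i)y_i^2\Big).$$
Since $k=o(m)$, the integral concentrates on $|y'|=o(1)$, where it is Gaussian. Hence
$$\frac{d\Pr}{dQ}=(1+o(1))\,p_0\sqrt m\;De^{-|\beta|Y},\qquad D=\prod_{i\ge2}\Big(\frac{\zeta-\mu_i}{a_n-1}\Big)^{1/2}=e^{O(\omega+|Y|/\ell)}.\tag{11}$$
The estimate for $D$ follows from (6) by expanding the logarithm to second order.

**Step 2: a chain of matrices.** Fix $x\in\mathcal X$. Under $Q_x$, the law of $\langle x,\boldsymbol\xi\rangle$ tends to $N(0,a)$, uniformly in $x$. So, for a constant $\pi_0>0$, the row law is a mixture
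$$\pi_0Q^0+\pi_0Q^1+(1-2\pi_0)Q^2,$$
where $Q^0$ and $Q^1$ are the row law conditioned on $\langle x,\boldsymbol\xi\rangle^2$ lying in $[0,1]$ and in $[2,3]$.

Draw $N\sim\mathrm{Bin}(m,2\pi_0)$, then $m-N$ rows from $Q^2$, and $N$ pairs $(\boldsymbol\xi_i^0,\boldsymbol\xi_i^1)$ from $Q^0\otimes Q^1$. Let $G^{(j)}$ use $\boldsymbol\xi_i^1$ for $i\le j$ and $\boldsymbol\xi_i^0$ for $i>j$. If $j$ is chosen with probability $q_j=\binom Nj2^{-N}$, then $G^{(j)}$ has law $Q_x$, up to the order of its rows.

Call $j$ *central* if $|j-N/2|\le j_0:=\sqrt{m(k+\gamma)}$. The other indices have total probability at most $2e^{-2(k+\gamma)}$. If $N\ge\pi_0m$, central indices have $q_j\ge e^{-C(k+\gamma)}$. Let $\Omega$ be the event that $N\ge\pi_0m$ and that (8) holds for every central $G^{(j)}$. Lemma 1 then shows that $\Omega$ fails with probability at most $e^{-2(k+\gamma)}$.

By the variational principle, the increment of $m\zeta$ at step $j$ lies between the values of $\langle y,\boldsymbol\xi_j^1\rangle^2-\langle y,\boldsymbol\xi_j^0\rangle^2$ at the old and new eigenvectors $y$. Rows have norm $O(\sqrt k)$. On $\Omega$, a central increment therefore equals
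$$\Delta_j+O(\sqrt k\varrho+k\varrho^2),\qquad\Delta_j=\langle x,\boldsymbol\xi_j^1\rangle^2-\langle x,\boldsymbol\xi_j^0\rangle^2\in[1,3].\tag{12}$$
This is always $O(\omega)$. It is $\Delta_j+o(1)$ if $\gamma\to\infty$.

**Step 3: local bounds.** If $\gamma\to\infty$, then on $\Omega$ only $O(1)$ central overshoots lie in any unit interval, and each has $q_j\le C/\sqrt m$. Thus
$$Q_x\{y\le Y\le y+1\}\le C/\sqrt m\qquad\text{for all }y.\tag{13}$$

In either case for $\gamma$, Chebyshev's inequality shows that, with probability at least $3/4$, some $j$ within $C\sqrt m$ of $N/2$ has $|G^{(j)}x|^2=mM(x)+O(\sqrt m)$. The quantity $|G^{(j)}x|^2$ rises by at least $1$ per step. By (5) and (8), on $\Omega$ the overshoot then changes sign within distance
$$j_1=o(\ell)+O(k+\sqrt m)=o(j_0)$$
of $N/2$. By (12), it takes a value in $(0,C\omega]$ there. Consequently
$$Q_x\{0<Y\le C\omega,\ (8)\text{ holds}\}\ge c\,m^{-1/2}e^{-Cj_1^2/m}=m^{-1/2}e^{\mathcal E}.\tag{14}$$

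Integrate (14) over $\mathcal B\cap\mathcal X$ and apply (11). This gives
$$\Pr\{Y>0,\ G\text{ regular},\ \hat x\in\mathcal B^+\}\ge p_0e^{\mathcal E}\nu(\mathcal B\cap\mathcal X).$$
Conversely, under (8), $\hat x\in\mathcal B$ forces $x\in\mathcal B^+$. Use (10), (11) and Lemma 1, together with (13) if $\gamma\to\infty$ and with $\sqrt m=e^{o(k)}$ otherwise. We obtain
$$\Pr\{Y>0,\ \hat x\in\mathcal B\}\le p_0\big(e^{\mathcal E}\nu(\mathcal B^+\cap\mathcal X)+2e^{-2(k+\gamma)}\big).$$
Taking $\mathcal B$ to be the sphere gives $p=p_0e^{\mathcal E}$, and a) and b) follow. Also $\mathcal N=a_\beta^{m/2}e^{O(\ell)}$ by Appendix B, so $p=e^{-mI(a)+o(m)}$.

**Step 4: the overshoot.** Let $\gamma\to\infty$. Reverse the chain if $a<1$, so that its overshoots $Y_j$ increase. By (10) and (11),
$$\Pr\{Y>y\}=(1+o(1))\,p_0\sqrt m\;\mathbb E\Big[\mathbb 1_\Omega\sum_{j\text{ central}}q_jD_je^{-|\beta|Y_j}\mathbb 1\{Y_j>y\}\Big]+o(p),$$
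where $x$ is integrated over $\mathcal X$ against $\nu$. One step changes $\zeta$ by $O(1/m)$ and changes $A^TA$ by $O(k/m)$ in trace norm. It therefore changes $q_jD_j$ by a factor $1+o(1)$.

Fix a large $L$, and let $\tau$ be the first central index with $Y_\tau>-L$. The sum is zero if there is none. After $\tau$ the terms are dominated by a geometric series, so the sum is $O_L(q_\tau)$. Hence the cases $|\tau-N/2|>j_0/2$ contribute $o(p)$. In the remaining cases, $Y_\tau\le-L+4$.

Condition on $x$, the $Q^2$ rows, the unordered collection of pairs, and their order up to $\tau$. The later $\Delta_j$ are sampled without replacement from the remaining pairs. By Hoeffding's inequality, their empirical law is within any fixed tolerance of one continuous law on $[1,3]$, except with probability $e^{-cm}$. Any fixed number of them are thus asymptotically IID with that law.

By (12) and Blackwell's renewal theorem [14], the conditional mean of the sum is
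$$q_\tau D_\tau\,\big(c_1e^{-|\beta|y}+\eta\big).$$
Here $c_1>0$ does not depend on $y$, and $\eta\to0$ as $n\to\infty$ and then $L\to\infty$. The exceptional events, including $\Omega^c$, contribute $o(p)$. Dividing by the same expression at $y=0$ proves c). ∎

### C. The weights

Fix $w_0\in(0,1)$ and $\eta>0$. Put $\gamma_0=\gamma(1-w_0)^2$ and
$$\mathcal F=\Big\{x:\ \max_j|w_j-1|\le1-w_0,\ \ \sum_j(w_j-1)^2\le\eta^2k\Big\}.$$

**Proposition 3.**

*a) If $\gamma\to\infty$, then $\nu(\mathcal X\setminus\mathcal F)\le ke^{-\gamma_0+o(\gamma)}$.*

*b) We have $\nu(\mathcal F\cap\mathcal X)\ge e^{-Ck(1+\gamma)}$. If $\gamma_0\sim\alpha\log k$ with $0<\alpha<1$, then $\nu(\mathcal F\cap\mathcal X)\ge\exp(-k^{1-\alpha+o(1)})$.*

*c) Fix $\epsilon>0$ and put $\Xi=ke^{-(1+\epsilon)\gamma_0}$. For some $c>0$,*
$$\nu\{x\in\mathcal X:\ \#\{j:w_j<w_0\}\le c\,\Xi\}\le e^{-c\,\Xi}.$$

The proof is in Appendix C.

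## V. Poisson Approximation Error

### A. Neighbors of a violating set

We return to the $m\times n$ matrix. Condition on a regular $G_S$, and put $u=A_S\hat x/\sqrt{\zeta_S}$. For a column $G_i$ outside $S$ and fixed $z>0$, we claim that
$$\Pr\{\langle u,G_i\rangle^2\ge2z\log(n/k)\}=(k/n)^{z+o(1)}.\tag{15}$$
Indeed, $\log\mathbb Ee^{\tau\xi}=\tau^2/2+O(\min(\tau^2,\tau^4))$. With $L=\log(n/k)$, condition (7) at $B=k^{1/4}$ gives
$$\log\mathbb Ee^{\tau\sqrt L\langle u,G_i\rangle}=L(\tau^2/2+o(1))$$
for each fixed $\tau$. The Gärtner–Ellis theorem [15] yields (15), uniformly over regular $G_S$.

**Lemma 2.** *Fix $w'<w_*$. Suppose that $G_S$ is regular and $k\hat x_j^2\le w'$ for some $j$. With conditional probability at least $1-e^{-k}$, some $k$-set $R$ has $Y_R>Y_S$.*

*Proof.* Choose $z<1$ with $zw_*>w'$. Call $i\notin S$ useful if the event in (15) holds and both $\big||A_i|^2-1\big|$ and $|\langle A_i,A_j\rangle|$ are at most $k^{-1/4}$. The last two conditions fail with probability at most $4e^{-c\ell\sqrt k}$, which is negligible compared with (15). So the probability that no column is useful is at most $\exp(-(n-k)(k/n)^{z+o(1)})\le e^{-k}$.

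For useful $i$, take $y=\hat x-\hat x_je_j+\theta e_i$. Regularity gives $|A_j|^2=1+o(1)$, and so
$$\varsigma(|Ay|^2-\zeta_S|y|^2)=-(|a-1|+o(1))(\hat x_j^2+\theta^2)+2\varsigma\theta\sqrt{\zeta_S}\,\langle u,A_i\rangle .$$
For the best $\theta$ this is at least $|a-1|(zw_*-w'-o(1))/k>0$. Take $R=(S\setminus\{j\})\cup\{i\}$. ∎

Next fix $w_0\in(w_*,1)$ and $z>1$ with $zw_*<w_0$. Call $S$ *good* if it is violating, $G_S$ is regular, and $\hat x\in\mathcal F^+$. Let $H$ be the event that $\langle u,G_i\rangle^2<2z\log(n/k)$ for all $i\notin S$. By (15),
$$\Pr(H\mid G_S)=e^{-o(k)},\qquad\text{and}\qquad\Pr(H\mid G_S)\to1\ \text{ if }\gamma\to\infty.\tag{16}$$
Let $s_0=\lfloor K_3k\varrho^2\rfloor$, with $K_3$ a large constant. If $\gamma\to\infty$, then $s_0=0$ eventually.

**Proposition 4.** *Choose $\rho>0$ small, and then choose $\eta$ in the definition of $\mathcal F$ small. Condition on $G_S$, with $S$ good. For a $k$-set $R$, write $r=|R\cap S|$ and $s=k-r$.*

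*a) Outside an event of probability $e^{-cm}$, the event $H$ implies $Y_R\le Y_S-c\ell s$ whenever $s_0<s\le\rho k$.*

*b) The expected number of good $R$ with $\rho k\le r\le(1-\rho)k$ is at most $e^{-cm}$.*

*c) For $0\le r\le\rho k$, the expected number of good $R$ with overlap $r$ is at most $\lambda e^{Ck+o(\ell)}(k/n)^{r/2}$.*

*Proof.* Write $T=R\cap S$ and $O=R\setminus S$.

**a)** There are $\exp((\rho/t+o(1))m)$ sets $O$ with $|O|\le\rho k$. Apply Theorem B, Hoeffding's inequality on nets of size $e^{O(k)}$, and a union bound. Outside an event of probability $e^{-cm}$, all these sets satisfy
$$\|A_O^TA_O-\mathrm{Id}\|+\|A_S^TA_O\|\le C\sqrt\rho .$$
Write a unit vector supported on $R$ as $y=\theta\hat x+v+y_O$, with $v\perp\hat x$ supported on $S$. With $d=|a-1|-C\sqrt\rho$,
$$\varsigma(|Ay|^2-\zeta_S)\le-d(|v|^2+|y_O|^2)+2|\theta|\sqrt{\zeta_S}\,|A_O^Tu|\,|y_O|.\tag{17}$$
On $H$ we have $\zeta_S|A_O^Tu|^2\le(zw_*+o(1))(a-1)^2s/k$. Since $y$ vanishes on $S\setminus R$ and $s>s_0$,
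$$|v|\ge|\theta|\,|\hat x_{S\setminus R}|\ge|\theta|\big(\sqrt{w_0}-K_3^{-1/2}\big)\sqrt{s/k}.$$
Because $zw_*<w_0$, the last term of (17) is at most $2(1-c)d|v||y_O|$ for small $\rho$ and large $K_3$. So (17) is at most $-cd(1-\theta^2)$. The bound on $|v|$ also gives $1-\theta^2\ge cs/k$. This proves a).

For b) and c), apply (9) to $R$ and average over $G_O$. This gives
$$\Pr\{R\text{ good}\mid G_S\}\le\mathcal K^{-1}e^{Ck-\beta ma_n}\int_{\mathcal F^{++}}\exp\Big(\sum_{i=1}^m\phi_y(b_i)\Big)dy,\tag{18}$$
where $b=G_Ty_T$ and $\phi_y(b)=\log\mathbb Ee^{\beta(b+\langle y_O,\boldsymbol\xi\rangle)^2}$.

Put $\delta=|y_T|^2$ and $h=1+(a-1)\delta$, and write $|A_Ty_T|^2=\mu\delta$. By regularity, $\mu$ lies between $1$ and $1+(a-1)|\hat x_T|^2$, up to $o(1)$. The function $\phi_y$ is even and is at most $C(1+b^2)$. Since $\|y\|_\infty=o(1)$, the replacement argument of Appendix A gives
$$\phi_y(b)=\frac12\log\frac ah+\frac{(a-1)b^2}{2h}+o(1).\tag{19}$$
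This holds uniformly for bounded $b$, together with its first two derivatives in $b$.

**b)** Use (19) for bounded $b_i$ and (7) for the others. Then
$$\frac1m\sum_i\phi_y(b_i)\le\frac12\log\frac ah+\frac{(h-1)\mu}{2h}+o(1)\le\frac12\log a+I(\mu)+o(1),$$
because the middle expression is largest at $h=\mu$. Also $|\hat x_T|^2\le r/k+\eta+o(1)$. There are at most $\exp(m(1-r/k)/t+o(m))$ sets with overlap $r$, and $1/t\le I(a)$. The expected number of good ones is therefore at most
$$\exp\Big(m\Big[I\big(1+(a-1)(r/k+\eta)\big)-\frac rkI(a)\Big]+o(m)\Big).$$
The function $I$ is strictly convex and $I(1)=0$. For small $\eta$, the bracket is thus below a negative constant on $\rho\le r/k\le1-\rho$.

**c)** Here $\delta\le4r/k+8\varrho^2$ and $\mu=1+O(\rho)$. For $|b_i|\le1$, use evenness and the second derivative of (19). For $|b_i|>1$, use (7) with $B=\delta^{-1/2}$. We get
$$\frac1m\sum_i\phi_y(b_i)\le\phi_y(0)+\delta\Big(\frac{a-1}2+C\rho\Big).$$
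Expansion (22) below gives $\Psi(y)=\phi_y(0)+\delta((a-1)/2+O(\rho))$. Hence $\sum_i\phi_y(b_i)\le m\Psi(y)+C\rho m\delta$.

Since $m\varrho^2=O(k)+o(\ell)$ and $p=p_0e^{\mathcal E}$, the right side of (18) is at most $p\exp(C\rho\ell r+Ck+o(\ell))$. There are at most $2^k(2k/n)^r\binom nk$ sets with overlap $r$. Taking $\rho$ small proves c). ∎

### B. Proofs of the main results

*Proof of Theorem 1 i).* By (2), $\gamma\to\infty$, so $k=o(\log n)$. Choose $w_0>w_*$ with $\gamma_0\ge(1+c)\log k$. By Propositions 2 a) and 3 a), a violating set is good with conditional probability $1-o(1)$. By Proposition 2 c), it also has $Y_S\le\sqrt\ell$ with conditional probability $1-o(1)$.

Call sets with both properties *retained*. Let $W'$ count them, and put $\lambda'=\mathbb EW'$. Then $\lambda-\lambda'=o(\lambda)$, so $\Pr\{W\ne W'\}=o(\lambda)$.

The number of retained sets disjoint from $S$ is independent of $G_S$. Substituting this number for $W'$ in Theorem A, term by term, gives
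$$d_{\rm TV}(W',\mathrm{Po}_{\lambda'})\le2\lambda'(\pi_1+\pi_2).$$
Here $\pi_1$ is the probability that a retained set meets $S$. The quantity $\pi_2$ is the probability that another retained set meets $S$, given that $S$ is retained.

We have $\pi_1\le\lambda k^2/n\to0$. By (16) and Proposition 4 a), with probability $1-o(1)$ all sets with $1\le s\le\rho k$ have $Y_R\le\sqrt\ell-c\ell<0$. By parts b) and c), the other overlaps $r\ge1$ contribute at most $e^{-cm}+\lambda(k/n)^{1/2-o(1)}$. Thus $\pi_2\to0$. ∎

*Proof of Theorem 1 ii).* Choose $w_0<w'<w_*$ close to $w_*$ and $\epsilon$ small, so that $\Xi=ke^{-(1+\epsilon)\gamma_0}\ge k^c$. Since $\gamma=O(\log k)$, both $\omega$ and $\mathcal E$ are $o(\Xi)$, in either case for $\gamma$.

If $W>0$, some violating set has maximal overshoot. Lemma 2 and Proposition 2 a) give
$$P/\lambda\le\Pr\{\min_jk\hat x_j^2>w'\mid Y>0\}+2e^{-k}.$$
A vector within $\varrho$ of such an $\hat x$ has at most $Ck\varrho^2=O(\omega)$ weights below $w_0$. Propositions 2 a) and 3 c) now yield
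$$P\le\lambda e^{-c\,\Xi}.\tag{20}$$
Let $w_0\uparrow w_*$ and $\epsilon\downarrow0$, and use (2). ∎

*Proof of Theorem 2.* The lower bounds on $\log(\lambda/P)$ follow from (20), since $\Xi\asymp k$ when $\gamma=O(1)$.

For the upper bounds, note that $\lambda\le e^{-cm}$. Call a good set $S$ *dominant* if $Y_R<Y_S$ for every good $R$ with $|R\setminus S|>s_0$. By Proposition 4, including the case $r=0$, a good set is dominant with conditional probability at least $\Pr(H\mid G_S)-e^{-cm}$.

Two dominant sets differ by at most $s_0$ exchanges. Their number is therefore at most $\sum_{s\le s_0}\binom ks\binom ns$. This equals $1$ if $\gamma\to\infty$. If $\gamma=O(1)$, then $s_0=O(k/\ell)$ and the sum is $e^{O(k)}$. Taking expectations and using (16) and Proposition 2 b),
$$\frac P\lambda\ge\nu(\mathcal F\cap\mathcal X)\cdot\begin{cases}e^{-o(\gamma)}&\text{if }\gamma\to\infty,\\ e^{-Ck}&\text{if }\gamma=O(1).\end{cases}$$
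Pass to a subsequence along which $\alpha_n$ converges. If the limit is $0$, use the first bound in Proposition 3 b). Otherwise use the second and let $w_0\downarrow w_*$. ∎

*The two-sided condition.* For unit $x$, the variable $Z^2=\langle x,\boldsymbol\xi\rangle^2$ has mean $1$ and second moment at most $3$. For $\tau\ge0$, bound $e^{-\tau v}$ on $v\ge0$ by the quadratic that agrees with it at $0$ and is tangent at $3$. This gives
$$\mathbb Ee^{-\tau Z^2}\le\tfrac23+\tfrac13e^{-3\tau}\le e^{-\tau+\tau^2}.$$
Chernoff's bound on a fine net, with Theorem B to control $\|A_S\|$, yields
$$\Pr\{\sigma^2_{\min}(A_S)<1-\delta\}\le e^{-m\delta^2/4+o(m)}.\tag{21}$$
Since $\delta^2/4>I(1+\delta)$, the expected number of lower violations at $\delta=a_n-1$ is at most $\lambda e^{-cm}$. This is too small to affect either theorem.

*Proof of Corollary 1.* By (21), $1+\delta_k$ may be replaced by $\max_S\sigma^2_{\max}(A_S)$ at levels tending to $a$.

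Suppose that $\liminf\alpha_n>1$, and let $b_n=\inf\{b>1:\lambda(b)\le1\}$. Then $b_n\to a$. Proposition 2 c) holds for every sequence of levels tending to $a$. It follows that $\lambda(b_n+y/(mI'(a)))\to e^{-y}$ for every real $y$. Theorem 1 i) gives the Gumbel limit, and monotonicity in $b$ gives $\mathrm{err}_n\to0$.

Suppose that $\limsup\alpha_n<1$. Since $p_0$ is continuous in the level and $\Xi=o(m)$, we can choose $a_n\to a$ with $\binom nkp_0=e^{c\,\Xi/2}$, where $c$ is as in (20). Then $\lambda\to\infty$ while $P\to0$. ∎

## VI. Conclusion

For the ensembles considered, the Poisson approximation proposed in [1] is valid at a fixed level below $k=K\log n/\log\log n$, and invalid above it. Once $k$ is at least of order $\log n$, the union bound in the tail is too large by a factor $e^{\Theta(k)}$.

The results are asymptotic and assume symmetric entries with fourth moment below $3$. For the smallest singular value alone, admissibility was verified only for levels near $1$. The critical window $\alpha_n\to1$, and the limit law of $\delta_k$ above the threshold, remain open for these ensembles.

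## Appendix

### A. Expansions and proof of Proposition 1

Let $f(z)=e^{\beta z^2}$ or $z^2e^{\beta z^2}$, with $2\beta\sigma_\xi^2<1$. Each derivative of $f$ is bounded by $Ce^{\beta'z^2}$ for some $\beta'>0$ with $2\beta'\sigma_\xi^2<1$.

Let $|x|\le1$ and let $J$ be a set of indices. Put $Z=\langle x,\boldsymbol\xi\rangle$, $Z'=\sum_{j\notin J}x_j\xi_j$ and $\delta=|x_J|^2$. Taylor's formula and symmetry give
$$\mathbb Ef(Z)=\mathbb Ef(Z')+\frac\delta2\mathbb Ef''(Z')+\frac{3\delta^2-\kappa\|x_J\|_4^4}{24}\mathbb Ef^{(4)}(Z')+O(\delta^3).\tag{22}$$
The remainder is bounded by Hölder's inequality, since $Z'+\theta(Z-Z')$ has sub-Gaussian constant at most $\sigma_\xi^2$ for $0\le\theta\le1$.

The same expansion applies when some $\xi_j$ are standard normal, with $\kappa=0$ for those coordinates. Replacing coordinates one at a time, as in Lindeberg's method, first gives $\mathbb Ef(Z)=\mathbb Ef(|x|g)+O(\|x\|_4^4)$. This also holds for derivatives and bounded translates of $f$, which proves (19). Applying it to the $f^{(4)}$ terms then gives
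$$\mathbb Ef(Z)=\mathbb Ef(|x|g)-\frac\kappa{24}\|x\|_4^4\big(\mathbb Ef^{(4)}(|x|g)+O(\|x\|_\infty^2)\big).$$
For $f=e^{\beta z^2}$, Gaussian integration by parts gives
$$\mathbb Ef(g)=\sqrt{a_\beta},\qquad\frac{\mathbb Ef''(g)}{\mathbb Ef(g)}=a_\beta-1,\qquad\frac{\mathbb Ef^{(4)}(g)}{\mathbb Ef(g)}=3(a_\beta-1)^2 .$$
This proves (3).

For small $|\beta|$, each fourth-derivative expectation above is $12\beta^2+O(|\beta|^3)$, and each remainder carries a factor $|\beta|^3$. So for all unit $x$,
$$\mathbb Ef(Z)-\mathbb Ef(g)=\|x\|_4^4\big(-\kappa\beta^2/2+O(|\beta|^3)\big).$$
This gives (1) for $a$ near $1$.

Now let $\sigma_\xi=1$ and $0<\beta<1/2$. The function $\Lambda(\tau)=\log\mathbb Ee^{\tau\xi}$ is at most $\tau^2/2$ everywhere, and at most $\tau^2/2-c\tau^4$ on some interval $|\tau|\le\tau_0$. Thus
$$\mathbb Ee^{\beta Z^2}=\mathbb E\exp\sum_j\Lambda(\sqrt{2\beta}\,gx_j)\le\mathbb E\exp\big(\beta g^2-cg^4\|x\|_4^4\mathbb 1\{|g|\le\tau_0\}\big),$$
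which gives (1). ∎

### B. Proof of Lemma 1

Since $\int\|x\|_4^4dx\le3/k$, Jensen's inequality, (3) and (1) give
$$a_\beta^{m/2}e^{-C\ell}\le\mathcal N\le a_\beta^{m/2}.$$
By (1), the set $\{\|x\|_4^4>K_1\omega/k\}$ has $\nu$-measure at most $e^{-cK_1(k+\ell)+C\ell}$. Off this set, (3) shows that the density of $\nu$ is proportional to $\exp(-(1+o(1))\gamma\sum_jw_j^2)$.

Let $\gamma\to\infty$ and fix $\epsilon>0$. The set $\{\sum_j(w_j-1)^2\le\epsilon k/2\}$ has uniform measure at least $e^{-C_\epsilon k}$. Comparing densities, the remaining vectors with $\sum_j(w_j-1)^2>\epsilon k$ have $\nu$-measure at most $e^{-\epsilon\gamma k/4}$. Letting $\epsilon$ decrease slowly proves the bound on $\nu(\mathcal X^c)$.

Fix $x\in\mathcal X$. The tilting density of a row is bounded in $L^q$ for some $q>1$. By Hölder's inequality, a tilted row has bounded sub-Gaussian norm, and so does $(|\boldsymbol\xi|^2-k)/\sqrt k$.

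For $i\ne j$, let $Z'$ omit coordinates $i$ and $j$, and let $U,U'$ be independent and uniform on $[-1,1]$. Symmetry gives
$$\mathbb E[\xi_i\xi_jf(Z)]=x_ix_j\,\mathbb E\big[\xi_i^2\xi_j^2f''(Z'+Ux_i\xi_i+U'x_j\xi_j)\big].$$
Expanding as in Appendix A, the tilted covariance is $\mathrm{Id}+(a_\beta-1)xx^T+E$, where
$$|E_{ii}|\le Cx_i^2,\qquad|E_{ij}|\le C|x_ix_j|(x_i^2+x_j^2+\|x\|_4^4).$$
Hence $\|E\|\le C\|x\|_4^2$, $|Ex|\le C\|x\|_4^3$ and $|\operatorname{tr}E|\le C$.

Apply Theorem B with $z=2K_0(k+\gamma)$. It puts $A^TA$ within $C(\ell^{-1}+k^{-2})^{1/2}$ of this covariance. This gives the first part of (6), and
$$|(A^TA-a_\beta\mathrm{Id})x|^2\le C(\ell^{-1}+k^{-3/2}).$$
The $\mu_i$ are bounded away from $a_\beta$, so the last two claims in (8) follow. Sub-Gaussian concentration of the squared row norms gives $|\operatorname{tr}A^TA-k|\le C+C\sqrt{kz/m}\le C\omega$, which is the second part of (6).

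For (7), put $\theta=(\omega/k)^{1/4}$. For fixed unit $y$ and an integer $1\le B\le k$, the average $m^{-1}\sum_i(|(Gy)_i|-B)_+^2$ has mean at most $C/B^2$. By Bernstein's inequality, it exceeds its mean by $\theta$ with probability at most $e^{-cm\theta^2}$.

Take a union bound over $B$ and a $\theta$-net of the sphere. This is affordable because $m\theta^2\gg k\log(3/\theta)+\ell$. The average is $C$-Lipschitz in $y$ when $\|A\|\le C$. Finally, $v^2\mathbb 1\{|v|>2B\}\le4(|v|-B)_+^2$ and $|(Gy)_i|=O(\sqrt k)$, so (7) follows. ∎

### C. Proof of Proposition 3

For a block $J$ of bounded size, let $\bar w$ be its mean weight and put $V=\sum_{j\in J}(w_j-\bar w)^2$. Condition on $x_{J^c}$, assuming that $\|x_{J^c}\|_\infty$ and $|x_J|$ are $o(1)$. By (22), the conditional density of $x_J$ on its sphere is proportional to
$$\exp\big(-\gamma(V+o(\bar w^2))\big).\tag{23}$$
For fixed $\epsilon>0$, the region $V\le\epsilon\bar w^2/2$ has uniform measure bounded below. Therefore
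$$\nu\{V-\epsilon\bar w^2\ge z\mid x_{J^c}\}\le C_{\epsilon,|J|}\,e^{-\gamma z}.\tag{24}$$

**a)** We prove more. If $\gamma\to\infty$, then for a set $J_0$ of fixed size $d$ and fixed $z>0$,
$$\nu\Big\{x\in\mathcal X:\ z':=\sum_{j\in J_0}(w_j-1)^2\ge z\Big\}\le e^{-\gamma(z-o(1))}.\tag{25}$$
Enlarge $J_0$ to a block $J$ of large fixed size $D$. On $\mathcal X$, all but $o(k)$ weights are $1+o(1)$. By exchangeability, at the cost of a factor $2$, we may require this of all weights in $J\setminus J_0$. Then
$$V\ge z'(1-d/D)-o(1+z'),\qquad\bar w^2\le C(1+z').$$
For small $\epsilon$ this implies $V-\epsilon\bar w^2\ge z(1-2d/D)$. Apply (24) and let $D\to\infty$ to obtain (25). Part a) is the case $d=1$, summed over the coordinates.

**b)** For small $\theta$, the set $\{\max_j|w_j-1|\le\theta\}$ has uniform measure at least $(c\theta)^k$. The density of $\nu$ on it is at least $e^{-C\ell}\ge e^{-C'k\gamma}$. With $\theta=c(1+\gamma)^{-1/2}$, this set lies in $\mathcal F\cap\mathcal X$. This proves the first bound.

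For the second, partition the coordinates into blocks of sizes between $D$ and $2D$. Choose a constant $z$ with $\gamma z\ge2\log k$. By (25), with probability $1-o(1)$ every block has $|\bar w-1|\le\sqrt{z/D}$. Condition on block means with this property.

Fix $\epsilon>0$ and take $D$ large. By (24), given all other blocks, a block contains a weight with $|w_j-1|>1-w_0$ with probability at most $k^{-\alpha+\epsilon}$. Exposing the blocks in turn, the probability that none does is at least $(1-k^{-\alpha+\epsilon})^k$. Subtract $\nu(\mathcal X^c)\le e^{-k}$ and let $\epsilon\downarrow0$.

**c)** Use the same partition and condition on the block means. We may assume that these are all $o(k)$, as they are on $\mathcal X$. Fix a small $\epsilon'>0$. The weights average to $1$, so at least $ck$ blocks have $\bar w\le1+\epsilon'$.

Consider one such block. If $\bar w<w_0$, it certainly contains a weight below $w_0$. Otherwise, take the configuration with one weight equal to $w_0-\epsilon'$ and the others equal. It has
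$$V\le(1-w_0+2\epsilon')^2\frac D{D-1},$$
and a fixed small neighborhood of it has uniform measure bounded below. Take $D$ large and $\epsilon'$ small. By (23), the block then contains a weight below $w_0$ with probability at least $ce^{-(1+\epsilon)\gamma_0}$, whatever the other blocks are.

The number of such weights therefore dominates a binomial variable with mean at least $c\,\Xi$. Chernoff's inequality completes the proof. ∎
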